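# THE LIMITS OF BOUNDARY CORRECTION IN DISTRIBUTION FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- For a twice continuously differentiable distribution function on a compact interval, boundary kernels are known to recover the whole second order gain of kernel smoothing over the empirical distribution function. We determine how far this property extends as the smoothness increases. We consider squared error loss and classes defined by known bounds $|F^{(k)}|\le M_k$ on $[-1,1]$, where $M_1>1/2$, $M_k^{1/k}\to\infty$ and $\log M_k=o(k^2)$. The minimax gain available on the real line under the same bounds can be recovered if and only if $M_k^{1/k}/k\to\infty$, and a boundary kernel estimator of growing order then attains it. In the analytic case, where $(k!/M_k)^{1/k}$ has a finite positive limit, we express the exact minimax gain through a harmonic measure. It is smaller than on the line at every interior point, and linear estimators with a shrinking window secure only a vanishing fraction of it. When $M_{k+1}/(kM_k)\to0$ we also find the exact gain, which is then of a smaller order than on the line.

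**Key-Words:**

- *distribution function estimation; boundary kernels; second order minimax risk; Denjoy–Carleman classes; harmonic measure.*

**AMS Subject Classification:**

- 62G05, 62G20, 62C20.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and density $f$, and let $F_n$ be their empirical distribution function. The kernel estimator of $F$ (see Nadaraya [15]) is

$$\bar F_{nh}(x)=\frac1n\sum_{i=1}^n\bar K\left(\frac{x-X_i}{h}\right),\qquad \bar K(u)=\int_{-\infty}^uK(v)\,dv. \tag{1.1}$$

Smoothing lowers the variance of $F_n(x)$ by a term of order $h/n$ (Swanepoel [16], Jones [11]). The smoother $F$ is, the larger $h$ can be taken, and the larger this gain becomes. On the real line, sharp second order minimax bounds were obtained by Golubev and Levit [7, 8]. With infinite order kernels the relative gain is of order $1/\log n$ for analytic distributions, and it stays bounded away from zero for band-limited ones (see also Berg and Politis [3] and Chacón, Monfort and Tenreiro [4]).

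When the support is a known compact interval, which we take to be $I=[-1,1]$, the density may jump at the end points, and (1.1) then has a bias of order $h$ near them. Tenreiro [17] showed that this can be repaired at no asymptotic cost. If the restriction of $F$ to $I$ is twice continuously differentiable, changing the kernel within distance $h$ of the end points restores the leading terms of the mean integrated squared error (MISE) that hold without a boundary. Further boundary kernels are studied by Tenreiro [18] and Zhang, Li and Zhang [20], and other support-adapted estimators by Leblanc [13] and Lyu, Ouimet and Feng [14]. These works analyse particular estimators under a fixed, low degree of smoothness.

In this paper we ask whether the larger gains available for very smooth distributions can also be recovered on an interval. We compare, on $\mathbb R$ and on $I$, classes defined by the same bounds $|F^{(k)}|\le M_k$, $k\ge1$, subject to the conditions (2.1) below. The answer is positive exactly when $M_k^{1/k}/k\to\infty$, that is, when the bounds are weaker than analyticity. For analytic classes the boundary effect is no longer confined to a boundary region. It reduces the minimax gain at every interior point, whatever the estimator.

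The closest earlier results we know of are those of Golubev and Levit [8], for analytic distributions on the line, and those of Ibragimov [10] and Artiles and Levit [2], on the first order risk in estimating analytic curves on an interval. From [7, 8] and Gill and Levit [6] we take the Bayesian approach to second order lower bounds. Series estimators of $F$ go back to Kronmal and Tarter [12]. Adapting an expansion to a domain by a conformal map is an idea from approximation theory (Erokhin [5], Hale and Trefethen [9]). To our knowledge, the above criterion and the exact second order risks on an interval given below are new.

In Section 2 we introduce the classes, the notion of optimal gain and the estimators. In Section 3 we state the benchmark on the line and characterise the classes for which it can be reached on $I$. In Section 4 we give the exact loss for classes of analytic and entire functions, and we show that boundary kernel estimators with $h\to0$ cannot be optimal in the analytic case. The proofs are gathered in Section 5.

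## 2. SMOOTHNESS CLASSES AND ESTIMATORS

Let $(M_k)_{k\ge1}$ be a known sequence of positive numbers such that

$$M_1>1/2,\qquad M_k^{1/k}\to\infty,\qquad \log M_k=o(k^2). \tag{2.1}$$

No convexity or monotonicity is assumed. We denote by $\mathcal F_{\mathbb R}$ the set of infinitely differentiable distribution functions with $|F^{(k)}|\le M_k$ on $\mathbb R$ for all $k\ge1$. We denote by $\mathcal F_I$ the set of distribution functions with $F(-1)=0$ and $F(1)=1$ whose restriction to $I$ is infinitely differentiable and satisfies the same bounds on $I$.

The first condition in (2.1) leaves room in $\mathcal F_I$ around the uniform distribution. The second allows arbitrarily high frequencies. The third excludes only very rapidly growing sequences, and it holds for every Gevrey sequence $M_k=A(k!)^s\gamma^{-k}$. An important role is played by

$$\lambda_n=\inf_{k\ge1}\,(\sqrt n\,M_k)^{1/k}. \tag{2.2}$$

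Under (2.1) the infimum is attained, and $k_n$ denotes a minimiser.

The gain of an estimator $\hat F$ over $F_n$ at the point $x$ is

$$G_n(\hat F,F;x)=F(x)(1-F(x))-n\,\mathrm E\{\hat F(x)-F(x)\}^2 .$$

Its integral over $I$ is $n$ times the reduction in MISE. Given a bounded continuous function $c>0$ on $]-1,1[$ and a sequence $\Lambda_n\to\infty$, put

$$\Delta_n(\hat F,F;x)=\pi\Lambda_n\,G_n(\hat F,F;x)-c(x)f(x).$$

Throughout, $\|\cdot\|$ is the supremum norm on the domain under consideration.

**Definition 2.1.** The gain $c/(\pi\Lambda_n)$ is *attained* on $\mathcal F_I$ by the estimators $\hat F_n$ if

$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal F_I}\Delta_n(\hat F_n,F;x)\ge0. \tag{2.3}$$

It is *unimprovable* if, for every $F_0\in\mathcal F_I$ and $\varepsilon>0$,

$$\limsup_{n\to\infty}\ \sup_{\hat F}\ \inf_{F\in\mathcal F_I:\ \|f-f_0\|\le\varepsilon}\Delta_n(\hat F,F;x)\le0, \tag{2.4}$$

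where the supremum is over all estimators. Each inequality is required for every $x\in\,]-1,1[$, and also in integrated form, with $\int_I\Delta_n\,dx$ in place of $\Delta_n$. A gain is *optimal* if it is attained and unimprovable. On $\mathcal F_{\mathbb R}$ we use the same terms, with $x\in\mathbb R$ and without the integrated form.

Thus an optimal gain describes the local minimax mean squared error up to its second term,

$$\frac{F(x)(1-F(x))}{n}-\frac{c(x)f(x)+o(1)}{\pi n\Lambda_n}.$$

All our estimators on $I$ come from one construction. Let $J\subset I$ be a compact interval and $\psi$ an increasing $C^\infty$ diffeomorphism of $J$ onto $[-1,1]$. Put

$$\theta=\arccos(-\psi):J\to[0,\pi],\qquad \xi(t)=\theta^{-1}(t)=\psi^{-1}(-\cos t). \tag{2.5}$$

Writing $S_Ng$ for the partial sum of order $N$ of the cosine series of a function $g$ on $[0,\pi]$, we define, for $x$ interior to $J$,

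$$\hat F_n(x)=S_N(F_n\circ\xi)(\theta(x)). \tag{2.6}$$

Estimators are set to $0$ for $x\le-1$ and to $1$ for $x\ge1$.

**Example 2.1.** For each $x\in\,]-1,1[$ take $h_x=\min(h,1-|x|)$, $J=[x-h_x,x+h_x]$ and $\xi(t)=x-h_x\cos t$, so that $\theta(x)=\pi/2$. For even $N$, summing the Dirichlet kernel turns (2.6) into

$$\tilde F_{nh}(x)=\frac1n\sum_{i=1}^n\bar K_N\left(\frac{x-X_i}{h_x}\right),\qquad K_N(u)=\frac{\sin((N+1)\arcsin u)}{\pi u\sqrt{1-u^2}}\,\mathbf 1(|u|<1).$$

This is the boundary kernel construction of Tenreiro [17, Example 2.3], applied to the signed integrable kernel $K_N$.

**Example 2.2.** If $J=I$ and $\psi(x)=x$, then (2.6) is the Chebyshev expansion of $F_n$ truncated at degree $N$.

**Example 2.3.** For $\gamma>0$ let $D_\gamma=\{z\in\mathbb C:\operatorname{dist}(z,I)<\gamma\}$. By the mapping theorem for quadrilaterals, there is a unique $R=R_\gamma>0$ for which a conformal map $\theta=\theta_\gamma$ sends the upper half of $D_\gamma$ onto the rectangle $]0,\pi[\,\times\,]0,R[$, with $-1,\,1,\,1+\gamma,\,-1-\gamma$ going to $0,\,\pi,\,\pi+iR,\,iR$. By Schwarz reflection, $\psi=-\cos\theta$ extends to a conformal map of $D_\gamma$ onto the ellipse

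$$E_R=\{-\cos t:\ |\operatorname{Im}t|<R\}.$$

Its restriction to $I$ is an increasing diffeomorphism of $I$, which we use in (2.6) with $J=I$.

These estimators need not be monotone. However, the $L_2(I)$ projection onto the closed convex set of nondecreasing $[0,1]$-valued functions never increases the integrated squared error. Hence all the integrated gains below are also attained by proper distribution function estimators.

## 3. WHEN THE BOUNDARY EFFECT CAN BE REMOVED

We begin with the benchmark without a boundary. It is a version, for the present classes, of the results of Golubev and Levit [7, 8].

**Theorem 3.1.** *Under (2.1), the gain $1/(\pi\lambda_n)$ is optimal on $\mathcal F_{\mathbb R}$.*

The next result characterises the classes for which this gain survives on an interval.

**Theorem 3.2.** *Under (2.1), the following statements are equivalent.*

*(i) $M_k^{1/k}/k\to\infty$.*

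*(ii) The gain $1/(\pi\lambda_n)$ is optimal on $\mathcal F_I$, and it is attained by the boundary kernel estimator of Example 2.1 for some $h\to0$ and $N\to\infty$.*

*(iii) Some sequence of estimators satisfies (2.3) with $c=1$ and $\Lambda_n=\lambda_n$, either at one point $x\in\,]-1,1[$ or in integrated form.*

**Remark 3.1.** In (ii) one may take $h=(k_n/\lambda_n)^{1/2}$ and, for $N$, the smallest even integer with

$$N\ge k_n+(1+\varepsilon_n)h\lambda_n,\qquad \varepsilon_n=(k_n^{-1}\log\lambda_n)^{1/2}. \tag{3.1}$$

So, for these classes, if the boundary effect can be removed by any method, even at a single point, then boundary kernels remove it.

**Remark 3.2.** The threshold is analyticity, and not quasi-analyticity. The sequence $M_k=(k\log(k+1))^k$ satisfies (i), although by the Denjoy–Carleman theorem no nonzero compactly supported function has such derivative bounds on $\mathbb R$.

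## 4. THE EXACT LOSS FOR ANALYTIC AND ENTIRE CLASSES

Let $u_\gamma$ be the harmonic function on $D_\gamma\setminus I$ with boundary values $0$ on $I$ and $1$ on $\partial D_\gamma$. For $x\in\,]-1,1[$ define

$$c_\gamma(x)=\left(\gamma\,\lim_{y\downarrow0}\frac{u_\gamma(x+iy)}{y}\right)^{-1}.$$

**Lemma 4.1.** *We have $c_\gamma(x)=R_\gamma/(\gamma\,\theta_\gamma'(x))$. This quantity is nonincreasing in $\gamma$, it is strictly smaller than $1$, and*

$$\frac{\operatorname{arsinh}\gamma}{\gamma}\sqrt{1-x^2}\ \le\ c_\gamma(x)\ \le\ \frac{\operatorname{arcosh}(1+\gamma)}{\gamma}\sqrt{1-x^2}. \tag{4.1}$$

In the analytic case, $c_\gamma(x)$ is exactly the fraction of the benchmark gain that can be kept.

**Theorem 4.1.** *Assume that $M_1>1/2$ and $(k!/M_k)^{1/k}\to\gamma\in\,]0,\infty[$. Then $\lambda_n\sim(\log n)/(2\gamma)$, and the gain $c_\gamma/(\pi\lambda_n)$ is optimal on $\mathcal F_I$. It is attained by the estimator of Example 2.3 for some $N\sim(\log n)/(2R_\gamma)$.*

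**Remark 4.1.** The local minimax MISE is therefore

$$\frac1n\int F(1-F)\,dx-\frac{2\gamma}{\pi n\log n}\left(\int c_\gamma f\,dx+o(1)\right).$$

For $\gamma=5$, (4.1) gives $0.46<c_\gamma(0)<0.50$, so more than half of the gain is lost even at the centre of the support. As $\gamma\to\infty$ we have $c_\gamma(x)\sim\gamma^{-1}\log(2\gamma)\sqrt{1-x^2}$.

The optimal estimator smooths over the whole support. Next we show that a shrinking window cannot do as well. The result covers all the estimators of [17] with a nonrandom bandwidth $h\to0$, and it still does if their kernels are allowed to have any order and to depend on $n$.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, fix $x\in\,]-1,1[$ and let $h\to0$. Let $\hat F_n(x)=n^{-1}\sum_i\phi_n(X_i)$, where $\phi_n$ is a nonrandom measurable function with $\phi_n(y)=\mathbf 1(y\le x)$ for $|y-x|>h$. Then, for a constant $C$ and all large $n$,*

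$$\inf_{F\in\mathcal F_I}G_n(\hat F_n,F;x)\le C\left(\frac{h\log(1/h)}{\log n}+n^{-1/4}\right)=o\left(\frac1{\log n}\right).$$

For classes of entire functions the boundary changes the order of the gain.

**Theorem 4.3.** *Assume only that $M_1>1/2$ and $M_{k+1}/(kM_k)\to0$, and let $\nu_n=\min\{k:\ k!/M_k\ge\sqrt n\}$. Then the gain $\sqrt{1-x^2}/(\pi\nu_n)$ is optimal on $\mathcal F_I$. It is attained by the estimator of Example 2.2 with $N=\nu_n+\lceil\sqrt{\nu_n}\,\rceil$. Moreover, $\lambda_n/\nu_n\to0$.*

**Remark 4.2.** For $M_k=A(k!)^s\gamma^{-k}$, with $s>0$ and $A>\gamma/2$, Stirling's formula gives the optimal gains in Table 1. For suitable $A$ and $\gamma$, the case $s=1/2$ contains a given normal distribution and its truncation to $I$. There the boundary reduces the order of the gain from $(\log n)^{-1/2}$ to $\log\log n/\log n$. The last entry of the table also holds for $s=0$. Hence the first order gain for band-limited distributions found in [3, 4] has no counterpart on $\mathcal F_I$.

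**Table 1:** Optimal gains for $M_k=A(k!)^s\gamma^{-k}$.

| | On $\mathcal F_{\mathbb R}$ | On $\mathcal F_I$ |
|---|---|---|
| $s>1$ | $\dfrac\gamma\pi\left(\dfrac{2s}{\log n}\right)^s$ | $\dfrac\gamma\pi\left(\dfrac{2s}{\log n}\right)^s$ |
| $s=1$ | $\dfrac{2\gamma}{\pi\log n}$ | $\dfrac{2\gamma\,c_\gamma(x)}{\pi\log n}$ |
| $0<s<1$ | $\dfrac\gamma\pi\left(\dfrac{2s}{\log n}\right)^s$ | $\dfrac{2(1-s)\sqrt{1-x^2}\,\log\log n}{\pi\log n}$ |

## 5. PROOFS

We write $L=\frac12\log n$, and $C$ denotes constants independent of $n$. The Chebyshev polynomials $T_j$ satisfy $|T_j(w)|\le(2|w|+1)^j$ on $\mathbb C$, by their recurrence. Besides Bernstein's inequality for trigonometric polynomials and for functions of exponential type, we use three known results.

**(A)** *The van Trees inequality* [6]. Let $f_\beta$, $\beta\in[-\delta,\delta]^d$, be densities that are affine in $\beta$, with $f_\beta/f_0$ bounded away from $0$ and $\infty$, and with Fisher information matrix at most $\mathcal I$ times the identity. Give the coordinates of $\beta$ independent priors with density $\delta^{-1}\cos^2(\pi\beta_j/(2\delta))$. Then every estimator of $v\cdot\beta$ based on $n$ observations has quadratic Bayes risk at least $|v|^2/(n\mathcal I+\pi^2\delta^{-2})$.

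**(B)** *The Akhiezer–Krein–Favard theorem* [1, Chapter V]. If $g$ and $g^{(k)}$ are bounded on $\mathbb R$ and $\sigma>0$, there is an entire function $g_\sigma$ of exponential type at most $\sigma$ with $\|g-g_\sigma\|\le\frac\pi2\sigma^{-k}\|g^{(k)}\|$.

**(C)** *Chebyshev truncation* [19, Theorem 7.2]. If $g$ is smooth on $I$, $g^{(m)}$ has total variation $V$ and $N>m\ge1$, the Chebyshev partial sum of degree $N$ is uniformly within $2V/(\pi m(N-m)^m)$ of $g$.

### 5.1. Auxiliary results

Under (2.1), the function $H(t)=\sup_{k\ge1}t^k/M_k$ is finite, continuous and strictly increasing on $]0,\infty[$, and $H(\lambda_n)=\sqrt n$.

**Lemma 5.1.** *Assume (2.1).*

*(a) We have $\lambda_n\to\infty$, $\log\lambda_n=o(\sqrt L)$ and $k_n/\log\lambda_n\to\infty$.*

*(b) For all $q\in\,]0,1[$ and $m>0$, $H(q\lambda_n)=o(\sqrt n\,\lambda_n^{-m})$.*

*(c) We have $\limsup_{t\to\infty}t^{-1}\log H(t)=\limsup_{k\to\infty}(k!/M_k)^{1/k}$. If the second upper limit is a limit, so is the first.*

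**Proof:** Since $H$ is finite, $\lambda_n\to\infty$. Taking $k=\lceil a\sqrt L\rceil$ in (2.2) gives $\log\lambda_n\le\sqrt L/a+o(\sqrt L)$ for every $a>0$. With $M_*=\inf_kM_k>0$ we have $k_n\log\lambda_n\ge L+\log M_*$. Dividing by $\log^2\lambda_n$ completes the proof of (a).

For $k\ge a\log\lambda_n$ we have $(q\lambda_n)^k/M_k\le q^k\sqrt n\le\sqrt n\,\lambda_n^{-a\log(1/q)}$. For smaller $k$ this ratio is at most $\exp(a\log^2\lambda_n)/M_*=n^{o(1)}$. As $a$ is arbitrary and $\lambda_n=n^{o(1)}$, (b) follows.

If $k!/M_k\le Ca^k$ for all $k$, then $H(t)\le Ce^{at}$. If $k!/M_k\ge a^k$ for a given $k$, then $H(t)\ge k^k/k!$ whenever $k\le at<k+1$. Since $\log(k^k/k!)\sim k$, we obtain (c). $\square$

For $\tau,t\in[0,\pi]$ and $N\ge1$, put

$$r(t)=\frac2\pi\sum_{j>N}\frac{\cos j\tau\,\sin jt}{j},\qquad \tilde r(t)=\frac2\pi\sum_{j>N}\frac{\sin j\tau\,\cos jt}{j},$$

and let $\sigma_N(\tau)=\int_0^\pi r^2dt$ and $\tilde\sigma_N(\tau)=\int_0^\pi\tilde r^2dt$. Computing the cosine coefficients of an indicator function gives, for distinct $t,\tau\in\,]0,\pi[$,

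$$S_N\mathbf 1_{[t,\pi]}(\tau)=\mathbf 1(t\le\tau)+r(t),\qquad S_N\mathbf 1_{[0,\tau]}(t)=\mathbf 1(t\le\tau)-\tilde r(t). \tag{5.1}$$

**Lemma 5.2.** *We have $\pi N\sigma_N\le2$, and $\pi N\sigma_N(\tau)\to1$ for $\tau\in\,]0,\pi[$. If $w$ has Lipschitz constant $\ell$, then*

$$\left|\int_0^\pi r^2w\,dt-w(\tau)\sigma_N(\tau)\right|\le3\ell N^{-3/2}.$$

*The same statements hold for $\tilde r$ and $\tilde\sigma_N$.*

**Proof:** By Parseval's identity, $\sigma_N$ and $\tilde\sigma_N$ equal $\pi^{-1}\sum_{j>N}(1\pm\cos2j\tau)j^{-2}$. For $\tau\in\,]0,\pi[$ the oscillating part is $O(N^{-2})$ by Abel summation. This proves the first two claims.

Abel summation also gives $|\sum_{j>N}j^{-1}\sin jv|\le1/(N|\sin(v/2)|)$. Since

$$\sin\frac{t+\tau}2\ge\left|\sin\frac{t-\tau}2\right|\ge\frac{|t-\tau|}\pi,$$

both $|r(t)|$ and $|\tilde r(t)|$ are at most $2/(N|t-\tau|)$. The difference in the statement is therefore at most $2\ell N^{-1}\int|r|\,dt\le2\ell N^{-1}(2/N)^{1/2}$, and likewise for $\tilde r$. $\square$

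The next lemma yields all our upper bounds for the risk on $\mathcal F_I$.

**Lemma 5.3.** *Let $F\in\mathcal F_I$ and let $\hat F_n$ be given by (2.6). Put $\tau=\theta(x)$, $p=(F\circ\xi)'$, $Q=\|p\|+\|p'\|+\|p''\|$ and $b=S_N(F\circ\xi)(\tau)-F(x)$. Then, with an absolute constant $C$,*

$$\left|G_n(\hat F_n,F;x)-f(x)\xi'(\tau)\sigma_N(\tau)\right|\le CQN^{-3/2}+2|b|+nb^2 .$$

**Proof:** By (5.1), $\hat F_n(x)$ is almost surely the average of the $\phi(X_i)$, where $\phi(y)=\mathbf 1(y\le x)+r(\theta(y))$ on $J$ and $\phi(y)=\mathbf 1(y\le x)$ elsewhere. We have $\mathrm E\phi(X_1)=F(x)+b$ and

$$\mathrm E\phi(X_1)^2=F(x)+2\int_0^\tau rp\,dt+\int_0^\pi r^2p\,dt.$$

As $\xi'(0)=0$, we have $p(0)=0$, and two integrations by parts give

$$\int_0^\tau p(t)\sin jt\,dt=-\frac{p(\tau)\cos j\tau}{j}+O(Qj^{-2}).$$

Hence $\int_0^\tau rp\,dt=-p(\tau)\sigma_N(\tau)+O(QN^{-2})$. Using Lemma 5.2 for the remaining integral, we get

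$$n\,\mathrm E\{\hat F_n(x)-F(x)\}^2=F(x)-p(\tau)\sigma_N(\tau)-(F(x)+b)^2+nb^2+O(QN^{-3/2}).$$

It remains to note that $p(\tau)=f(x)\xi'(\tau)$. $\square$

The minimax lower bounds on $\mathcal F_I$ all come from the following result.

**Lemma 5.4.** *Let $M_1>1/2$. Let $\theta$ be either the function $\pi(1+x)/2$ or a function of the form (2.5) with $J=I$. Suppose that, along a sequence of sample sizes, $N\to\infty$ and*

$$B_N:=\max_{0\le j\le N}\ \sup_{k\ge1}\frac{\|(\cos j\theta)^{(k-1)}\|}{M_k}=O(\sqrt n\,N^{-6}). \tag{5.2}$$

*Then, along this sequence, the gain $1/(\pi N\theta')$ is unimprovable on $\mathcal F_I$.*

**Proof:** After mixing $F_0$ with a small multiple of the uniform distribution and reducing $\varepsilon$, we may assume that $\min_If_0>0$ and that $\|F_0^{(k)}\|\le q_0M_k$ for all $k$ and some $q_0<1$. For both types of $\theta$, the inverse $\xi=\theta^{-1}$ is smooth and $\xi'(t)\ge C^{-1}\sin t$.

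We first construct a parametric subfamily. Let $V_N$ be the span of $\cos j\theta$, $0\le j\le N$, and let $U_N=\{g\in V_N:\int_Ig=0\}$. Choose a basis $e_1,\dots,e_N$ of $U_N$ that is orthonormal for $\langle g_1,g_2\rangle_0=\int_Ig_1g_2/f_0$, and put

$$f_\beta=f_0+\sum_{j=1}^N\beta_je_j,\qquad|\beta_j|\le\delta=N/\sqrt n .$$

If $g\in V_N$, Bernstein's inequality shows that $|g\circ\xi|\ge\|g\|/2$ on a subinterval of $[0,\pi]$ of length $1/(2N)$. Its image under $\xi$ has length at least $C^{-1}N^{-2}$, so $\|g\|\le CN\|g\|_0$. The $N+1$ cosine coefficients of $g\circ\xi$ are bounded by $2\|g\|$. Since $\|f_\beta-f_0\|_0\le N^{3/2}n^{-1/2}$, it follows that

$$\sup_{k\ge1}\frac{\|(f_\beta-f_0)^{(k-1)}\|}{M_k}\le CN^{7/2}n^{-1/2}B_N=O(N^{-2}).$$

Thus, for large $n$, every $f_\beta$ is the density of some $F_\beta\in\mathcal F_I$, and $\|f_\beta-f_0\|=O(N^{-2})$. In particular, the Fisher information matrix is at most $1+O(N^{-2})$ times the identity.

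Next we bound the Bayes risk. Let $w_x=f_0\,(\mathbf 1_{[-1,x]}-F_0(x))$. Then $F_\beta(x)=F_0(x)+v\cdot\beta$ with $v_j=\langle w_x,e_j\rangle_0$. Therefore

$$|v|^2=\|w_x\|_0^2-d_N(x)^2=F_0(x)(1-F_0(x))-d_N(x)^2,$$

where $d_N(x)$ is the $\|\cdot\|_0$ distance from $w_x$ to $U_N$. Denoting the prior in (A) by $\Pi$, we obtain, uniformly in $x$ and $\hat F$,

$$\int G_n(\hat F,F_\beta;x)\,d\Pi(\beta)\le d_N(x)^2+O(N^{-2}). \tag{5.3}$$

Finally we estimate $d_N(x)$. With $\tau=\theta(x)$, the function $w_x\circ\xi-f_0(x)\mathbf 1_{[0,\tau]}$ is Lipschitz, uniformly in $x$. For a Lipschitz function $g$, Parseval's identity gives $\|g-S_Ng\|_2\le\|g'\|_2/N$ in $L_2[0,\pi]$. So, by (5.1), the residual $Z=w_x\circ\xi-S_N(w_x\circ\xi)$ satisfies $\|Z-f_0(x)\tilde r\|_2=O(N^{-1})$. For $g_x=S_N(w_x\circ\xi)\circ\theta\in V_N$, Lemma 5.2 now gives

$$\|w_x-g_x\|_0^2=\int_0^\pi Z^2\,\frac{\xi'}{f_0\circ\xi}\,dt=f_0(x)\xi'(\tau)\tilde\sigma_N(\tau)+O(N^{-3/2}).$$

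Since $\int_Iw_x=0$ and $Z$ is orthogonal to $S_N\xi'$,

$$\int_Ig_x=-\int_0^\pi Z\,(\xi'-S_N\xi')\,dt=O(N^{-3/2}).$$

Subtracting a constant of this order from $g_x$ gives an element of $U_N$. Hence, uniformly in $x$,

$$d_N(x)^2\le\frac{f_0(x)}{\theta'(x)}\,\tilde\sigma_N(\theta(x))+O(N^{-3/2}).$$

An infimum over $\beta$ does not exceed the prior mean. So (5.3) and Lemma 5.2 give (2.4) at each $x$, with $\Lambda_n=N$ and $c=1/\theta'$. Integrating (5.3) over $I$ and using bounded convergence gives the integrated form. $\square$

Below we often prove (2.4) with $c$ multiplied by a factor arbitrarily close to $1$. This suffices because $cf$ is bounded uniformly over the class.

### 5.2. Proofs of the main results

**Proof of Theorem 3.1:** Fix $\rho>1$. Let $K$ have an even $C^\infty$ Fourier transform $\kappa$, with $0\le\kappa\le1$, equal to $1$ on a neighbourhood of $[-\rho,\rho]$ and to $0$ outside $[-\rho^2,\rho^2]$. Use (1.1) with $h=1/\lambda_n$. Convolution with $K(\cdot/h)/h$ reproduces the bounded functions of exponential type at most $\rho\lambda_n$. By (B) and Lemma 5.1(a), the bias is at most

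$$C(\rho\lambda_n)^{-k_n}M_{k_n}=Cn^{-1/2}\rho^{-k_n}=o(n^{-1/2}\lambda_n^{-1})$$

in absolute value. Moreover, uniformly in $x$ and $F$,

$$\mathrm E\bar K\left(\frac{x-X_1}h\right)^2=\int F(x-hu)\,2\bar K(u)K(u)\,du=F(x)-hf(x)\int2u\bar K(u)K(u)\,du+O(h^2).$$

By integration by parts and [4, Lemma 1],

$$\int2u\bar KK\,du=\int\bar K(1-\bar K)\,du=\frac1{2\pi}\int\frac{1-\kappa(t)^2}{t^2}\,dt\ge\frac1{\pi\rho^2}.$$

Thus $\pi\lambda_nG_n\ge\rho^{-2}f(x)-o(1)$ uniformly. Letting $\rho$ decrease to $1$ slowly enough with $n$, we attain the stated gain.

For the lower bound, note that $f_0$ is uniformly continuous and vanishes at infinity. After convolving it with a concentrated Fejér density and dilating it slightly, we may assume that $f_0$ is positive and of some finite exponential type $\sigma$, and that $\|F_0^{(k)}\|\le q_0M_k$ for all $k$, with $q_0<1$. Fix $q\in\,]0,1[$ and put

$$\Lambda=q\lambda_n-\sigma,\qquad s_0(y)=\frac12+\frac1\pi\int_0^{\Lambda(x-y)}\frac{\sin v}v\,dv,\qquad s=s_0-\int s_0f_0 .$$

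Let $f_\beta=f_0(1+\beta s)$ for $|\beta|\le\lambda_n/\sqrt n$. The functions $s$ are uniformly bounded and $f_0s$ has type at most $q\lambda_n$, so $\|(f_0s)^{(k-1)}\|\le C(q\lambda_n)^{k-1}$. By Lemma 5.1, $F_\beta\in\mathcal F_{\mathbb R}$ for large $n$, and $\|\beta s\|=o(\lambda_n^{-2})$.

With $\chi=\mathbf 1(\cdot\le x)-F_0(x)$ we have $F_\beta(x)=F_0(x)+\beta\int\chi sf_0$. By (A) and the inequality $a_1^2/a_2\ge2a_1-a_2$ for $a_2>0$, the Bayes risk multiplied by $n$ is at least

$$2\int\chi sf_0-\int s^2f_0-O(\lambda_n^{-2})=F_0(x)(1-F_0(x))-\int(\chi-s)^2f_0-O(\lambda_n^{-2}).$$

Plancherel's identity gives $\int\{\mathbf 1(y\le x)-s_0(y)\}^2dy=1/(\pi\Lambda)$. After rescaling, dominated convergence yields

$$\int(\chi-s)^2f_0\le\int\{\mathbf 1(y\le x)-s_0(y)\}^2f_0(y)\,dy=\frac{f_0(x)+o(1)}{\pi q\lambda_n}.$$

The prior mean of $\pi\lambda_nG_n$ is thus at most $f_0(x)/q+o(1)$, and we let $q\uparrow1$. $\square$

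**Proof of Lemma 4.1:** Let $\Gamma$ be the Green function of $\mathbb C\setminus I$ with pole at infinity, given by $\Gamma(-\cos t)=|\operatorname{Im}t|$. Then $u_\gamma=\Gamma(\psi)/R_\gamma$, which equals $\operatorname{Im}\theta_\gamma/R_\gamma$ in the upper half of $D_\gamma$. The formula for $c_\gamma$ follows from the Cauchy–Riemann equations.

The function $\operatorname{dist}(\cdot,I)$ is convex, hence subharmonic, and it has the same boundary values as $\gamma u_\gamma$. Therefore

$$\gamma u_\gamma(z)\ge\operatorname{dist}(z,I),\qquad z\in D_\gamma. \tag{5.4}$$

If $\gamma'>\gamma$, (5.4) for $\gamma'$ gives $\gamma'u_{\gamma'}\ge\gamma u_\gamma$ on $\partial D_\gamma\cup I$, and hence on $D_\gamma$. So $c_{\gamma'}\le c_\gamma$.

Also by (5.4), $\gamma u_\gamma(z)-\operatorname{Im}z$ is a nonnegative harmonic function in the upper half of $D_\gamma$. It vanishes on $I$ and is positive on $]1,1+\gamma[$. By Hopf's lemma its inner normal derivative at $x$ is positive, that is, $c_\gamma(x)<1$.

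Finally, let $\sinh R_1=\gamma$ and $\cosh R_2=1+\gamma$. The point $-\cos(s+iy)$ is within distance $\sinh|y|$ of $-\cos s$, so $E_{R_1}\subset D_\gamma$. On $D_\gamma$ we have $|z-1|+|z+1|<2+2\gamma$, so $D_\gamma\subset E_{R_2}$. The maximum principle gives $\Gamma/R_2\le u_\gamma\le\Gamma/R_1$ on $E_{R_1}$. The normal derivative of $\Gamma$ at $x$ is $(1-x^2)^{-1/2}$, and (4.1) follows. $\square$

**Proof of Theorem 4.1:** The assumptions imply (2.1), and Lemma 5.1(c) gives $\lambda_n\sim L/\gamma$.

By Taylor's formula at the points of $I$, the restriction to $I$ of each $F\in\mathcal F_I$ extends holomorphically to $D_\gamma$, and these extensions are uniformly bounded on compact subsets. With $R=R_\gamma$, the functions $F\circ\xi$ are thus even, $2\pi$-periodic, holomorphic for $|\operatorname{Im}t|<R$, and uniformly bounded on every smaller strip. Hence the bias in Lemma 5.3 is $O(e^{-R'N})$ for every $R'<R$, uniformly in $x$ and $F$.

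Take $N=\lceil\rho L/R\rceil$. For each fixed $\rho>1$ the bias is uniformly $o(n^{-1/2}L^{-1})$, and this remains true if $\rho$ decreases to $1$ slowly enough. Since $Q$ is bounded over the class, Lemma 5.3 gives

$$\pi\lambda_nG_n(\hat F_n,F;x)=\frac{R}{\gamma\theta_\gamma'(x)}\,f(x)\,\pi N\sigma_N(\theta_\gamma(x))+o(1),$$

uniformly in $x$ and $F$. By Lemmas 4.1 and 5.2, the gain $c_\gamma/(\pi\lambda_n)$ is attained.

For the lower bound we prove a slightly more general statement, which is needed later:

$$\limsup_{k\to\infty}(k!/M_k)^{1/k}\le\gamma\quad\Longrightarrow\quad \frac{\gamma c_\gamma}{\pi L}\ \text{ is unimprovable on }\mathcal F_I. \tag{5.5}$$

Fix $\gamma'>\gamma$ and $q\in\,]0,1[$. Take $\theta=\theta_{\gamma'}$, with its map $\psi$, and $N=\lfloor qL/R_{\gamma'}\rfloor$. For $j\le N$, the function $\cos j\theta=T_j(-\psi)$ is holomorphic on $D_{\gamma'}$ and bounded there by $e^{NR_{\gamma'}}\le n^{q/2}$. Cauchy's inequality gives

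$$\|(\cos j\theta)^{(k-1)}\|\le(k-1)!\,(\gamma')^{1-k}n^{q/2}\le CM_kn^{q/2},$$

so (5.2) holds. By Lemma 5.4, the gain $\gamma'c_{\gamma'}/(\pi qL)$ is unimprovable. As $c_{\gamma'}\le c_\gamma$, we obtain (5.5) by letting $\gamma'\downarrow\gamma$ and $q\uparrow1$. $\square$

**Proof of Theorem 4.2:** We may assume that $J=[x-h,x+h]\subset I$ and that the infimum is nonnegative. The function $\omega=\phi_n-\mathbf 1(\cdot\le x)$ vanishes outside $J$. It is square integrable, because the risk at the uniform distribution $U$ is finite. The squared bias is at most $1/(4n)$ throughout the class, that is,

$$\left|\int\omega f\right|\le\frac1{2\sqrt n},\qquad F\in\mathcal F_I. \tag{5.6}$$

Let $P$ be a real polynomial bounded by $B$ on $D_{\gamma+1}$. By Cauchy's inequality there is $\eta>0$, depending only on $(M_k)$, such that $\frac12+\eta B^{-1}(P-\frac12\int_IP)$ is the density of an element of $\mathcal F_I$. Applying (5.6) to this element and to $U$, we get $|\int\omega P|\le CBn^{-1/2}$.

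Now take $P=(S_N\mathbf 1_{[0,\pi/2]})\circ\theta$, with $\theta(y)=\arccos((x-y)/h)$ on $J$ and $N\ge0$. Then $P(y)=\sum_{j\le N}a_jT_j((x-y)/h)$ with $|a_j|\le1$. So we can take $B=(C_0/h)^N$, for a constant $C_0>1$. For $N=\lfloor L/(2\log(C_0/h))\rfloor$ this gives $|\int\omega P|\le Cn^{-1/4}$. Also, by (5.1) and Lemma 5.2 (and trivially if $N=0$),

$$\int_J\{\mathbf 1(y\le x)-P(y)\}^2dy\le\frac{Ch}{N+1}\le\frac{Ch\log(1/h)}{\log n}.$$

Since the mean squared error is at least the variance, (5.6) yields

$$\begin{aligned}G_n(\hat F_n,U;x)&\le-\int_J\omega\,\mathbf 1(\cdot\le x)-\frac12\int_J\omega^2+Cn^{-1/2}\\&\le-\int_J\omega\,\{\mathbf 1(\cdot\le x)-P\}-\frac12\int_J\omega^2+Cn^{-1/4}\\&\le\frac12\int_J\{\mathbf 1(\cdot\le x)-P\}^2+Cn^{-1/4},\end{aligned}$$

which proves the result. $\square$

**Proof of Theorem 4.3:** Put $\mu_k=\log(k!/M_k)$ and $\nu=\nu_n$. Then $\mu_{k+1}-\mu_k\to\infty$, $\nu\to\infty$, and $\mu_{\nu-1}<L\le\mu_\nu$ for large $n$. We use $\theta(x)=\arccos(-x)$, for which $1/\theta'(x)=\sqrt{1-x^2}$.

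Let $N=\nu+\lceil\sqrt\nu\,\rceil$. The Taylor polynomial of degree $N-1$ at the origin approximates $F$ on $I$ within $e^{-\mu_N}$. Chebyshev truncation reproduces this polynomial and has operator norm at most $2N+1$ for the supremum norm. Hence, for large $n$,

$$|b|\le(2N+2)e^{-\mu_N}\le(2N+2)n^{-1/2}e^{-\sqrt\nu}=o(n^{-1/2}\nu^{-1}).$$

Lemmas 5.2 and 5.3 show that the stated gain is attained.

For the lower bound take $N=\lfloor q\nu\rfloor$ with $q\in\,]0,1[$, and let $j\le N$. Cauchy's inequality on discs of radius $1$ gives $\|T_j^{(k-1)}\|/M_k\le5^Ne^{\mu_k}$, and this derivative vanishes for $k>N+1$. Since the increments of $\mu_k$ tend to infinity, for large $n$ we have

$$\max_{k\le N+1}\mu_k=\mu_{N+1}\le\mu_{\nu-1}-3\nu<L-3\nu .$$

Thus $B_N\le\sqrt n\,e^{-N}$. We apply Lemma 5.4 and let $q\uparrow1$.

Finally, taking $k=2\nu$ in (2.2) gives $\lambda_n\le2\nu\exp\{-(\mu_{2\nu}-\mu_\nu)/(2\nu)\}=o(\nu)$. $\square$

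**Proof of Theorem 3.2:** We first show that (i) implies (ii). By Lemma 5.1(a), $k_n\to\infty$, so (i) gives $\lambda_n/k_n\ge M_{k_n}^{1/k_n}/k_n\to\infty$. With the choices of Remark 3.1 we therefore have $h\to0$, $\varepsilon_n\to0$ and $N\sim h\lambda_n\to\infty$.

Apply (C) to $u\mapsto F(x-h_xu)$, with $m=k_n-1$ and $V\le2h^{k_n}M_{k_n}$. By (3.1), the bias of $\tilde F_{nh}(x)$ satisfies

$$|b|\le2NM_{k_n}\left(\frac h{N-k_n}\right)^{k_n}\le2Nn^{-1/2}(1+\varepsilon_n)^{-k_n}=o(n^{-1/2}\lambda_n^{-1}),$$

because $k_n\varepsilon_n/\log\lambda_n=1/\varepsilon_n\to\infty$. In Lemma 5.3 we have $\tau=\pi/2$, $\xi'(\tau)=h_x$ and $Q\le Ch$. Hence

$$\pi\lambda_nG_n(\tilde F_{nh},F;x)=f(x)\,h_x/h+o(1),$$

uniformly in $x\in\,]-1,1[$ and $F\in\mathcal F_I$. As $h_x=h$ for $|x|\le1-h$ and $f\le M_1$, the gain $1/(\pi\lambda_n)$ is attained.

To see that it is unimprovable, take $\theta(x)=\pi(1+x)/2$ and $N=\lfloor2q\lambda_n/\pi\rfloor$, with $q\in\,]0,1[$. Then $B_N\le H(q\lambda_n)$ for large $n$, so (5.2) follows from Lemma 5.1(b). We apply Lemma 5.4 and let $q\uparrow1$.

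Clearly (ii) implies (iii). It remains to show that (iii) fails when (i) fails. In that case

$$\gamma:=\limsup_{k\to\infty}(k!/M_k)^{1/k}\in\,]0,\infty].$$

To a large number $t$ we associate the sample size $n=\lfloor H(t)^2\rfloor$, for which $\lambda_n\le t$ and $L\sim\log H(t)$. We use (2.4) with $F_0=U$ and $\varepsilon=1/4$, so that $f\ge1/4$ on $I$.

Suppose that $\gamma<\infty$. By Lemma 5.1(c), $L=\log H(\lambda_n)\le(\gamma+o(1))\lambda_n$, and there is a sequence $t\to\infty$ with $t^{-1}\log H(t)\to\gamma$. Along the associated sample sizes, $L/\lambda_n\to\gamma$. By (5.5), every sequence of estimators then satisfies

$$\liminf_{n\to\infty}\inf_{F\in\mathcal F_I}\{\pi\lambda_nG_n(\hat F_n,F;x)-f(x)\}\le-\frac{1-c_\gamma(x)}4<0$$

at each $x\in\,]-1,1[$. The integrated form has the bound $-\frac14\int_I(1-c_\gamma)<0$. So (iii) fails.

Suppose now that $\gamma=\infty$. By Lemma 5.1(c) and continuity, there is a sequence $t\to\infty$ such that $t^{-1}\log H(t)\to\infty$ and $t$ maximises $s^{-1}\log H(s)$ over $s\in[1,t]$. For the associated sample sizes,

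$$t=o(L)\qquad\text{and}\qquad H(t/2)\le H(t)^{1/2}\le(n+1)^{1/4}.$$

Take $\theta(x)=\arccos(-x)$ and $N=\lceil2t\rceil$. For $j\le N$ and $k\le N+1$, apply Cauchy's inequality on discs of radius $2k/t$, which is at most $5$ for large $t$. This gives

$$\|T_j^{(k-1)}\|\le(k-1)!\left(\frac t{2k}\right)^{k-1}13^N\le(t/2)^k\,13^N\le M_k\,H(t/2)\,13^N .$$

Higher derivatives vanish, so $B_N\le n^{1/4+o(1)}$ and (5.2) holds. By Lemma 5.4, the gain $\sqrt{1-x^2}/(\pi N)$ is unimprovable along this sequence. Since $N\ge2\lambda_n$, the lower limit in (2.3), with $c=1$ and $\Lambda_n=\lambda_n$, is at most $-1/8$ at every point and at most $-1/2$ in integrated form. So (iii) fails again. $\square$
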